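# Almost Everywhere Necessity of Partial Generalized Subconvexlikeness: A Sharp Threshold for $C^k$ Problems on a Cube

Claude

*Autonomous unpublished manuscript*

Adán and Novo obtain multipliers for vector minimization problems under partial generalized subconvexlikeness. We determine when this hypothesis already holds at almost every image point that has a multiplier with nonzero objective–inequality part. Consider problems on $[0,1]^n$ with $q$ equality constraints and $m+1\geq3$ scalar functions in all. For $k\geq1$, the property holds for all $C^k$ data if and only if $q\leq2$ or $n\leq2k+m-2$. For $q\leq2$, Hölder continuity with any exponent is enough. For $q=2$ and $0<\gamma<1/2$, the modulus of continuity $\exp(-(\log 1/r)^\gamma)$ is not enough.

*Keywords:* Vector optimization, partial generalized subconvexlikeness, alternative theorem, Nikodym set, critical values

*Mathematics Subject Classification:* 90C26, 90C29, 28A75

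## 1. Introduction and Preliminaries

Multiplier rules for nonconvex problems usually rest on the convexity of a cone built from the image of the data. Adán and Novo [7] introduced partial generalized subconvexlikeness (PGSCL), which tolerates small errors in the objective and the inequality constraints but none in the equality constraints. They proved an alternative theorem under it (theorem 3.7 in [7]). Yang, Li and Wang [8] and Adán and Novo [9] use weaker hypotheses, in which only a closure of the cone has to be convex.

It is natural to ask how many more multipliers any weakening of PGSCL can produce. Flores-Bazán, Hadjisavvas and Vera [10] showed that an alternative theorem with a necessary convexity condition of this kind is peculiar to image spaces of dimension at most two. Problems with a single constraint are characterized in [13]. In higher dimensions necessity fails at individual points, so we measure the set of points where it fails.

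We solve this problem for $C^k$ data on $[0,1]^n$ with $m+1\geq3$ components, $q$ of which are equality constraints (corollary 3.6). If $q\leq2$, the exceptional set is null, even for Hölder data. If $q\geq3$, it is null for all $C^k$ data exactly when $k\geq(n-m+2)/2$. This is about half the smoothness required by Sard's theorem.

The obstruction comes from the linearly accessible sets of Nikodym [1]; see [14, 15] for recent work on them. The second section shows that the linearly accessible points of a planar Hölder image of a cube have zero area. It also shows that those of a $C^k$ image of $[0,1]^{2k+2}$ in $\mathbb R^3$ can have positive volume. To our knowledge both facts are new. The third section applies them to optimization.

Several tools are borrowed. Lemma 2.1 is a variant of the logarithmic bound for maximal directional singular integrals [5, 12]. The basic step in proposition 2.3 is a Perron tree in the digital form used by Keich [6], and it is known that Hölder fields of directions allow such compression (see [11]). The nested cubes in proposition 2.4 follow Whitney [2] and Kaufman [4].

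Our conventions are as follows.

1. $\operatorname{cone}(A)=\{\alpha a:\alpha\geq0,\ a\in A\}$. The core of a convex cone $K$ is $\operatorname{cor}(K)$, which in finite dimensions is its interior. Its positive dual cone is $K'$.
2. Following [7], $A\subset Y_1\times Y_2$ is $(K_1,K_2)$ *PGSCL* if $\operatorname{cone}(A)+\operatorname{cor}(K_1)\times K_2$ is convex.
3. A point $b\in E$ is *linearly accessible* if some open half-line issuing from $b$ misses $E$.
4. $|E|$ is Lebesgue measure and $\mathcal H^m$ is Hausdorff measure. *Hölder* means Hölder continuous with some positive exponent. A $C^k$ map on a cube is the restriction of a $C^k$ map on the whole space.

We use one form of Sard's theorem (theorem 3.4.3 in [3]). Let $G$ be a $C^k$ map, $k\geq1$, on an open subset of $\mathbb R^n$, and let $0\leq\nu<n$ be an integer. Then

$$\mathcal H^{\nu+(n-\nu)/k}\big(G(\{\operatorname{rank}DG\leq\nu\})\big)=0.\tag{1.1}$$

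## 2. Linearly accessible points of images of cubes

We begin with the positive result in the plane. Write $e_\theta=(\cos\theta,\sin\theta)$.

**Lemma 2.1.** *Let $0<a<c\leq1$, let $\psi$ be a compactly supported Lipschitz function on $\mathbb R^2$, and put $T\psi(x,\theta)=\int_a^c\psi(x+te_\theta)\,dt/t$. There is an absolute constant $C$ such that, for every integer $N\geq1$,*

$$\Big\|\sup_\theta|T\psi(\cdot,\theta)|\Big\|_2\leq C\big(\log(c/a)+N\big)\|\psi\|_2+C2^{-N/2}\|\nabla\psi\|_2.$$

**Proof.** For fixed $\theta$, the Fourier multiplier of $T$ is $\Phi(\xi\cdot e_\theta)$, where $\Phi(s)=\int_a^ce^{its}dt/t$. We have $|\Phi'(s)|\leq\min(1,2/|s|)$ and $|\Phi(s)-\Phi(-s)|\leq4$. Hence, for $s,s'\neq0$,

$$|\Phi(s)-\Phi(s')|\leq2\big|\log|s/s'|\big|+4\cdot1_{\{ss'<0\}}.$$

It follows that, for $0<\eta\leq1$,

$$\int_0^{2\pi}|\Phi(\xi\cdot e_{\theta+\eta})-\Phi(\xi\cdot e_\theta)|^2d\theta\leq C\eta+C\int_0^{2\pi}\log^2\left|\frac{\cos(\theta+\eta)}{\cos\theta}\right|d\theta\leq C'\eta.\tag{2.1}$$

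For the last step it suffices to consider small $\eta$. Let $v$ be the signed distance from $\theta$ to the nearest zero of the cosine. The integrand is $O(1+\log^2|1+\eta/v|)$ if $|v|\leq2\eta$, and $O(\eta^2/v^2)$ otherwise.

Let $T_\nu\psi(x)$, $\nu\in\mathbb Z$, be the Fourier coefficients of the Lipschitz function $T\psi(x,\cdot)$. Then $\sup_\theta|T\psi|\leq\sum_\nu|T_\nu\psi|$, and $\|T_0\psi\|_2\leq\log(c/a)\|\psi\|_2$. By Plancherel's theorem and (2.1) with $\eta=2^{-l}$,

$$\sum_{2^l\leq|\nu|<2^{l+1}}\|T_\nu\psi\|_2^2\leq C2^{-l}\|\psi\|_2^2.$$

By the Cauchy–Schwarz inequality, each block $0\leq l<N$ contributes at most $C\|\psi\|_2$ to $\sum\|T_\nu\psi\|_2$. Finally, $|\Phi'|\leq1$ gives $\sum\nu^2\|T_\nu\psi\|_2^2\leq\|\nabla\psi\|_2^2$. So the terms with $|\nu|\geq2^N$ contribute at most $C2^{-N/2}\|\nabla\psi\|_2$. □

**Proposition 2.2.** *Let $h:[0,1]^n\to\mathbb R^2$ and $\varphi:[0,1]^n\to[0,\infty)$ be Hölder, and let $E=h(\varphi^{-1}(0))$. Almost every $b\in E$ has the following property: for every unit vector $d$ and every $\varepsilon>0$ there are $t\in(0,\varepsilon)$ and $x$ with $h(x)=b+td$ and $\varphi(x)\leq\varepsilon t$.*

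**Proof.** Let $E_\varepsilon$ be the set of $b\in E$ for which some unit vector $d=d(b)$ admits no such $t$ and $x$. These sets increase as $\varepsilon$ decreases, so it is enough to show that each is null.

There is $\kappa>0$ such that, for small $\delta$, the cube can be divided into at most $\delta^{-\kappa}$ closed cubes on which $h$ and $\varphi$ oscillate by at most $\delta$. Keep the cubes $Q$ that meet $\varphi^{-1}(0)$, and let $U_\delta$ be the union of the sets $\operatorname{conv}h(Q)$. It contains the compact set $E$ and lies within distance $\delta$ of it.

For small $\delta$ we claim that

$$b+td(b)\notin U_\delta\qquad(b\in E_\varepsilon,\ \delta^{1/2}\leq t\leq\delta^{1/4}).\tag{2.2}$$

Indeed, a line in the plane that meets the convex hull of a connected set meets the set itself. So if $b+td\in\operatorname{conv}h(Q)$, then $b+t'd=h(x)$ with $x\in Q$ and $|t'-t|\leq\delta$. Then $0<t'<\varepsilon$ and $\varphi(x)\leq\delta\leq\varepsilon t'$, contrary to the choice of $d$.

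Put $\psi_\delta=\min\{1,\delta^{-\kappa}\operatorname{dist}(\cdot,\mathbb R^2\setminus U_\delta)\}$. Each set $\operatorname{conv}h(Q)$ has perimeter at most $\pi\delta$. Thus $\psi_\delta$ differs from $1_{U_\delta}$ on a set of area at most $\delta^{-\kappa}\cdot\pi\delta\cdot\delta^\kappa$. Therefore $\psi_\delta\to1_E$ in $L^2$. Also $\|\nabla\psi_\delta\|_2=O(\delta^{-\kappa})$.

Take $a=\delta^{1/2}$ and $c=\delta^{1/4}$ in lemma 2.1, and fix $\chi\in C_c^\infty(\mathbb R^2)$. By (2.2), for $b\in E_\varepsilon$,

$$\tfrac14\log(1/\delta)\,|\chi(b)|\leq\sup_\theta|T(\chi-\psi_\delta)(b,\theta)|+\|\nabla\chi\|_\infty.$$

Apply the lemma with $N=\lceil2\kappa\log_2(1/\delta)\rceil$, use Chebyshev's inequality, and let $\delta\to0$. The outer measure of $E_\varepsilon\cap\{\chi\geq1/2\}$ is then at most $C_\kappa\|\chi-1_E\|_2^2$. Moreover $|E\cap\{\chi<1/2\}|\leq4\|\chi-1_E\|_2^2$. Since this norm can be made arbitrarily small, $E_\varepsilon$ is null. □

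**Remark.** With $\varphi=0$, the linearly accessible points of a planar Hölder image of a cube form a null set. Now let $h$ be the identity and $\varphi=\operatorname{dist}(\cdot,E)^\alpha$. We find that the points of a compact planar set $E$ that can be reached from outside by a straight power cusp, of any order, form a null set.

Our counterexamples need a Nikodym set with controlled cusps and an almost Lipschitz field of directions.

**Proposition 2.3.** *Let $\beta>2$ and $\ell_j=16^{-j}$. There are a compact set $E\subset[0,1]^2$ with $|E|>1/2$, a function $s:E\to[-2,2]$, and a decreasing sequence $w_j>0$ with $\log(1/w_j)=O(j^\beta)$, such that:*

1. *$\operatorname{dist}(b+t(1,s(b)),E)\geq w_{j+1}$ whenever $b\in E$, $j\geq0$ and $3\ell_j\leq t\leq48\ell_j$. In particular $b+t(1,s(b))\notin E$ for all $t>0$.*
2. *For every $\sigma\in(0,1)$ there is $C_\sigma$ such that, for all $b,b'\in E$ and $t\geq0$,*
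$$|s(b)-s(b')|\leq C_\sigma|b+t(1,s(b))-b'|^\sigma.$$

**Proof.** Let $R_j=\lceil R_*(j+1)^{\beta-1}\rceil$, with $R_*$ so large that $13000\sum_{j\geq0}1/R_j<1/2$. Put

$$N_j=49R_j,\qquad w_0=1,\qquad w_{j+1}=2^{-N_j}w_j/16,\qquad\alpha_j=w_j/\ell_j.$$

Then $\alpha_{j+1}=2^{-N_j}\alpha_j$. Both $\log(1/w_j)$ and $\log(1/\alpha_j)$ are asymptotic to the same positive multiple of $j^\beta$.

*The partitions.* We construct successively finer partitions $\mathcal P_j$ of $[0,1]^2$ into $n_j$ convex sets, with $n_j\ell_jw_j\leq2$. Each $P\in\mathcal P_j$ has a slope $s_P$ and coordinates

$$U=\frac{x-x_P}{\ell_j},\qquad V=\frac{y-y_P-s_P(x-x_P)}{2w_j}$$

in which $P\subset[0,1]\times[0,1/2]$. We start with the whole square and slope $0$.

Given $P\in\mathcal P_j$, write $R=R_j$, $N=N_j$ and

$$a_i(U)=2^{-i}\Big(1-\frac U{2+i/R}\Big),\qquad1\leq i\leq N.$$

On $[0,1]$ we have $2a_1\geq1/2$, $0<a_i\leq2^{-i}$ and $a_i\leq2a_{i+1}$. For $(U,V)\in P$, set $V_0=V$. Let $\epsilon_i=1$ if $V_{i-1}\geq a_i(U)$ and $\epsilon_i=0$ otherwise, and set $V_i=V_{i-1}-\epsilon_ia_i(U)$. By induction $0\leq V_i\leq a_i(U)$ for $i\geq1$. With $S_\epsilon=\sum\epsilon_ia_i$ we obtain

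$$0\leq V-S_\epsilon(U)\leq2^{-N}.\tag{2.3}$$

The set $P_\epsilon$ of points with given digits is convex, since it is cut from $P$ by linear inequalities. Give it the slope of the line $V=S_\epsilon(U)$ in the original coordinates. This differs from $s_P$ by at most $\alpha_j$.

Cut $P_\epsilon$ by a grid of half-open parallelograms with that slope, horizontal length $\ell_{j+1}$ and vertical side $w_{j+1}$. The pieces, with that slope, form $\mathcal P_{j+1}$. In grid units $P_\epsilon$ lies in a $16\times32$ rectangle. So the number of grid cells meeting it is at most $|P_\epsilon+[-1,1]^2|\leq|P_\epsilon|+100$, with areas in those units. Hence

$$n_{j+1}\ell_{j+1}w_{j+1}\leq1+100\cdot2^Nn_j\ell_{j+1}w_{j+1}=1+\tfrac{100}{256}n_j\ell_jw_j\leq2.$$

Let $s_j(b)$ be the slope of the member of $\mathcal P_j$ containing $b$, and let $s=\lim s_j$. Then $|s_j|\leq2$ and $|s-s_j|\leq2\alpha_j$.

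*The set $E$.* For every $P\in\mathcal P_j$ we delete two open sets, described in the coordinates of $P$. The first is the $1/R$-neighbourhood of $\partial P$, of area at most $12/R$. The second is

$$O_P=\{2<U<50,\ |V-S_\epsilon(U)|<60\cdot2^{-N}\text{ for some }\epsilon\in\{0,1\}^N\}.$$

For $2<U<50$, let $i_0=\lceil(U-2)R\rceil\leq48R$. Then

$$\sum_{i\geq i_0}|a_i(U)|\leq\sum_{i\geq i_0}2^{-i}\frac{i-i_0+1}{2R}\leq\frac{2^{1-i_0}}R.$$

The section of $O_P$ at $U$ is therefore covered by $2^{i_0-1}$ intervals of total length at most $2/R+60\cdot2^{-R}\leq62/R$. The two sets together have area at most $3000/R$.

In the original coordinates, stage $j$ deletes area at most $2n_j\ell_jw_j\cdot3000/R_j\leq12000/R_j$. The remaining part $E$ of the square is compact, and $|E|>1/2$.

*Proof of 1.* Let $b\in P_\epsilon$ and $3\ell_j\leq t\leq48\ell_j$. By (2.3) and $|s-s_{j+1}|\leq2\alpha_{j+1}$, the point $b+t(1,s(b))$ satisfies $3\leq U\leq49$ and $|V-S_\epsilon(U)|\leq49\cdot2^{-N}$. A displacement shorter than $w_{j+1}$ changes $U$ by less than $1$ and $V-S_\epsilon(U)$ by less than $2^{-N}$. So the displaced point lies in $O_P$. These ranges of $t$ cover $(0,48]$, and for larger $t$ the half-line is outside the square.

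*Proof of 2.* Let $\delta=|b+t(1,s(b))-b'|$. If $\delta=0$, then $b=b'$ by 1. Since $s$ is bounded, we may assume $w_{J+2}\leq\delta<w_{J+1}$ with $J$ large. Then $t<3\ell_J$ by 1.

Put $j=J-\lceil\sqrt J\rceil$, and let $P\in\mathcal P_j$ contain $b$. In the coordinates of $P$, the distance from $b$ to $b'$ is at most

$$\frac{3\ell_J+\delta}{\ell_j}+\frac{6\alpha_j\ell_J+3\delta}{2w_j}\leq9\cdot16^{j-J}<\frac1{R_j}.$$

Since $b$ was not deleted, $b'\in P$. Thus $|s(b)-s(b')|\leq4\alpha_j=w_{J+2}^{1-o(1)}\leq\delta^\sigma$ for large $J$. □

**Proposition 2.4.** *For every $k\geq1$ there is a $C^k$ map $h:[0,1]^{2k+2}\to\mathbb R^3$ whose image has a set of linearly accessible points of positive volume.*

**Proof.** Put $n=2k+2$, $\kappa=k+1/4$ and $\sigma=1-1/(n+2)$. Then $\kappa\sigma\geq\kappa-1$ and $\sigma/(1-\sigma)=n+1$. Take $E$ and $s$ from proposition 2.3, with $\beta=3$. Let $L_b$ be the affine function with slope $s(b)$ whose graph contains $b$.

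For $b,b'\in E$, let $x^*$ be the larger of their abscissas, and suppose $|x-x^*|\leq2r$. Write $\Delta=|s(b)-s(b')|$ and $\delta=|L_b(x)-L_{b'}(x)|$. Apply proposition 2.3.2 at abscissa $x^*$ to the half-line from the leftmost of the two points. This gives $\Delta\leq C_\sigma(\delta+2r\Delta)^\sigma$. Considering the larger of the two summands, we get

$$\Delta\leq C_0(\delta^\sigma+r^{n+1}).\tag{2.4}$$

*A tree of cubes.* Let $M$ be a large power of $16$, and let $r_i=M^{-i}$. The constants $C_0$ and $C_1$ will not depend on $M$. A node $v$ of level $i$ consists of:

- a closed cube $D_v=Q_v\times I_v\subset[0,1]^{n-1}\times[0,1]$ of side $r_i$;
- a nonempty set $E_v\subset E\cap(I_v\times\mathbb R)$ such that the functions $L_b$, $b\in E_v$, differ by at most $3r_i^\kappa$ at the midpoint of $I_v$;
- a closed interval $J_v\subset[0,1]$ of length $r_i^\kappa$.

The root $o$ consists of the unit cube, $E$ and $[0,1]$. By (2.4),

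$$|s(b)-s(b')|\leq4C_0r_i^{\kappa-1}\qquad(b,b'\in E_v).\tag{2.5}$$

Divide $I_v$ into $M$ equal intervals $I'$. By (2.5), each set $E_v\cap(I'\times\mathbb R)$ can be divided into at most $C_1M^\kappa$ parts that satisfy the midpoint condition of level $i+1$. Divide $J_v$ into $M^\kappa$ equal intervals. Each pair of a nonempty part and a subinterval of $J_v$ defines a child. So at most $C_1M^{2\kappa}$ children lie over each $I'$.

To assign their cubes, divide $Q_v$ into cubes of side $r_{i+1}$ and keep the $(M/4)^{n-1}$ whose indices are all divisible by $4$. Split these into four equal groups. Give the children over $I'$ distinct cubes from the group determined by the index of $I'$ modulo $4$. This is possible for large $M$, because $2\kappa<n-1$.

The concentric triples of the children's cubes are disjoint and lie in the concentric double $2D_v$. There are at most $r_i^{-n}$ nodes of level $i$.

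*The map.* Choose $b_v\in E_v$ and $c_v\in J_v$, and write $L_v=L_{b_v}$. Let $\chi_v$ and $\tilde\chi_v$ be rescaled copies of two fixed smooth functions. Both are supported in $3D_v$, with $\tilde\chi_v=1$ on $2D_v$ and $\chi_v=1$ on the support of $\tilde\chi_v$. Denote the parent of $v$ by $v^-$. For $(\xi,x)\in\mathbb R^{n-1}\times\mathbb R$ define

$$h(\xi,x)=\Big(x,\ \ L_o(x)+\sum_{v\neq o}\chi_v(\xi,x)(L_v-L_{v^-})(x),\ \ c_o+\sum_{v\neq o}\tilde\chi_v(\xi,x)(c_v-c_{v^-})\Big).$$

The terms of level $i$ have disjoint supports. On these supports $L_v-L_{v^-}$ and $c_v-c_{v^-}$ are $O(r_i^\kappa)$, and the slope of $L_v-L_{v^-}$ is $O(r_i^{\kappa-1})$, with constants depending on $M$. So level $i$ has $C^k$ norm $O(r_i^{1/4})$, and $h$ is $C^k$.

*The image.* Let $H=h([0,1]^n)$. Suppose a point lies in $3D_v$ for all $v$ on an infinite branch. The partial sums then equal $(x,L_v(x),c_v)$, and their limit lies in $E\times[0,1]$. Conversely, each $(b,c)\in E\times[0,1]$ lies in $E_v\times J_v$ along some branch, and the common point of the cubes $D_v$ is mapped to it.

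At any other point, let $v$ be the deepest node with $(\xi,x)\in3D_v$. If $v=o$ or $\tilde\chi_v(\xi,x)=0$, the third coordinate of $h$ is $c_o$ or $c_{v^-}$. Otherwise $\chi_v(\xi,x)=1$, and the first two coordinates lie on the segment

$$\Sigma_v=\{(x,L_v(x)):x\in3I_v\cap[0,1]\}.$$

Consequently

$$E\times[0,1]\ \subset\ H\ \subset\ (E\times[0,1])\cup\bigcup_v(\mathbb R^2\times\{c_v\})\cup\bigcup_{v\neq o}(\Sigma_v\times\mathbb R).\tag{2.6}$$

*The half-lines.* Let $b\in E$, and suppose that the half-line $b+t(1,s(b))$, $t>0$, meets $\Sigma_v$ at abscissa $x$, where $v$ has level $i$. The larger abscissa of $b$ and $b_v$ is within $2r_i$ of $x$. So (2.4) with $\delta=0$ gives $|s(b)-s(b_v)|\leq C_0r_i^{n+1}$. Hence $b$ lies within vertical distance $C_0r_i^{n+1}$ of the graph of $L_v$.

Inside the square, all these strips have total area at most $2C_0\sum_{i\geq1}r_i$, which is less than $1/4$ for large $M$. Take $b\in E$ outside the strips, and $c\in[0,1]$ different from every $c_v$. By (2.6) and proposition 2.3.1, the open half-line from $(b,c)$ in direction $(1,s(b),0)$ misses $H$. These points $(b,c)$ form a set of volume greater than $1/4$. □

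## 3. Necessity of partial generalized subconvexlikeness

Let $X=[0,1]^n$, $Y_1=\mathbb R^{1+p}$ and $Y_2=\mathbb R^q$, where $p,q\geq0$ and $m=p+q\geq2$. Fix a pointed convex cone $K_1\subset Y_1$ with nonempty core, and let $K_2=\{0\}$. For a continuous map $F:X\to Y_1\times Y_2$, put $A=F(X)$ and

$$C(a)=\operatorname{cone}(A-a)+\operatorname{cor}(K_1)\times\{0\}\qquad(a\in A).$$

**Definition 3.1.** *A point $a\in A$ is* supported *if there is a linear functional $\mu=(\mu_1,\mu_2)$ with $\mu_1\in K_1'\setminus\{0\}$ and $\mu\geq0$ on $A-a$. The* exceptional set *$\mathcal E(F)$ consists of the supported points $a$ for which $A-a$ is not $(K_1,K_2)$ PGSCL, that is, for which $C(a)$ is not convex.*

Being supported is statement (ii) of theorem 3.7 in [7] for $A-a$, with $\mu_1\neq0$. In terms of optimization, take $F=(f,g_1,g_2)$, $K_1=K\times M_1$ and $a=F(x_0)$. Then $A-a$ is the set that [7] requires to be PGSCL for the problem

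$$K-\mathrm{Min}\{f(x):x\in X,\ g_1(x)-g_1(x_0)\in-M_1,\ g_2(x)=g_2(x_0)\}.$$

So $\mathcal E(F)$ contains everything that a weaker convexity hypothesis could add among the supported points.

Choose coordinates in $Y_1$ such that $(1,0,\dots,0)\in\operatorname{cor}(K_1)$. Write points of $Y_1\times Y_2$ as $(r,z)\in\mathbb R\times\mathbb R^m$, and accordingly $F=(\rho,G)$. A functional as in definition 3.1 is a positive multiple of $r-\lambda\cdot z$ for some $\lambda$.

For each large integer $N$, let $u_N$ be the supremum of the $N$-Lipschitz affine functions on $\mathbb R^m$ whose epigraphs contain $A+K_1\times\{0\}$. It is convex and $N$-Lipschitz. Every supported point lies on the graph of some $u_N$, so $\mathcal H^m$ is the natural measure for these points. We fix $u=u_N$ and put

$$\varphi=\rho-u\circ G\geq0,\qquad S=\varphi^{-1}(0),\qquad Z=G(S).$$

A property holds at $\mathcal H^m$-almost every supported point provided that, for every $N$, it holds at $(u(z),z)$ for almost every $z\in Z$.

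**Lemma 3.2.** *Let $u$ be differentiable at $z\in Z$, and let $a=(u(z),z)$. Suppose that for every $d\in\mathbb R^m$ there are $t_i\to0^+$ and $x_i\in X$ such that*

$$\frac{\varphi(x_i)}{t_i}\to0,\qquad\frac{G(x_i)-z}{t_i}\to d,\tag{3.1}$$

*and the last $q$ coordinates of $(G(x_i)-z)/t_i$ equal those of $d$. Then $C(a)$ is an open half-space.*

**Proof.** Let $\lambda=\nabla u(z)$. The functional $r-\lambda\cdot d$ is nonnegative on $A-a$ and on $K_1\times\{0\}$. It does not vanish identically on $Y_1\times\{0\}$, so it is positive on $\operatorname{cor}(K_1)\times\{0\}$. Thus $C(a)\subset\{(r,d):r>\lambda\cdot d\}$.

Conversely, let $r>\lambda\cdot d$. By (3.1), $(F(x_i)-a)/t_i\to(\lambda\cdot d,d)$. The vector $(r,d)-(F(x_i)-a)/t_i$ has zero component in $Y_2$ and tends to $(r-\lambda\cdot d,0)$. So it lies in $\operatorname{cor}(K_1)\times\{0\}$ for large $i$, and $(r,d)\in C(a)$. □

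Since $u$ is differentiable almost everywhere, the next two proofs only have to supply the sequences. The case $d=0$ is trivial.

**Theorem 3.3.** *If $q\leq2$ and $F$ is Hölder, then $C(a)$ is an open half-space at $\mathcal H^m$-almost every supported point. In particular $\mathcal H^m(\mathcal E(F))=0$.*

**Proof.** Write $z=(z',z'')\in\mathbb R^{m-2}\times\mathbb R^2$, and similarly for $d$ and $G$. We obtain (3.1) with equality in the last two coordinates.

If $m>2$, then by Fubini's theorem and the density theorem, almost every $z\in Z$ is a density point of its slice $Z\cap(\mathbb R^{m-2}\times\{z''\})$. At such points we get (3.1), with $x_i\in S$, for all $d$ with $d''=0$.

Now let $\Lambda$ be a rational $(m-2)\times2$ matrix. Let $Z_\Lambda$ consist of the $z\in Z$ for which, for some unit vector $d''$ and some rational $\varepsilon>0$, no $(t,x)\in(0,\varepsilon)\times X$ satisfies

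$$G''(x)=z''+td'',\qquad\varphi(x)+|G'(x)-z'-\Lambda(G''(x)-z'')|\leq\varepsilon t.$$

For fixed $\varepsilon$, the pairs $(z,d'')$ that admit a solution form a $\sigma$-compact set. So $Z_\Lambda$ is analytic, and hence measurable.

Apply proposition 2.2 to $G''$ and $\varphi+|G'-\Lambda G''-c|$. It shows that $Z_\Lambda$ meets each plane $z'-\Lambda z''=c$ in a set of area zero. Thus $|Z_\Lambda|=0$.

Let $z\in Z$ lie outside every $Z_\Lambda$, and let $d''\neq0$. By scaling we may assume $|d''|=1$. Choosing $\Lambda_id''\to d'$ and $\varepsilon_i\to0$ gives (3.1). □

**Theorem 3.4.** *If $F$ is $C^k$, $k\geq1$, and $n\leq2k+m-2$, then the conclusion of theorem 3.3 holds for any $q$.*

**Proof.** We obtain (3.1) with $G(x_i)=z+t_id$. It is enough to treat $G(S\cap\Omega)$ for each relatively open face $\Omega$ of $X$, including its interior. Faces of dimension less than $m$ have null image. On the other faces, (1.1) with $\nu=m-2$ shows that the points where $G|_\Omega$ has rank at most $m-2$ have null image.

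For $x\in S\cap\Omega$, take a subgradient $\lambda$ of $u$ at $G(x)$. Then $|\lambda|\leq N$ and

$$0\leq\varphi(x')\leq\rho(x')-\rho(x)-\lambda\cdot(G(x')-G(x)).$$

The right side attains its minimum at $x'=x$, so its derivative along $\Omega$ vanishes there. Since $DF$ is uniformly continuous on $X$,

$$\varphi(x')=o(|x'-x|)\quad\text{uniformly for }x\in S\cap\Omega,\ x'\in\Omega.\tag{3.2}$$

Cover the points of rank at least $m-1$ by countably many bi-Lipschitz $C^1$ product charts $(\xi,y)$, with $y\in\mathbb R^{m-1}$. After permuting the coordinates of $G$, we can arrange that $G(\xi,y)=(g(\xi,y),y)$ in each chart.

For each rational closed ball $B$ in the domain of $\xi$, consider the maximum and the minimum of $g(\xi,y)$ over $\{\xi\in B:(\xi,y)\in S\}$. They are semicontinuous functions of $y$ on the relatively closed set where they are defined, so their graphs are null.

Let $z=(c,y)=G(\xi,y)$, with $(\xi,y)\in S$, lie on none of these graphs. Then arbitrarily near $(\xi,y)$ there are points $(\xi',y)\in S$ with $g(\xi',y)>c$, and others with $g(\xi',y)<c$. These points give (3.1) for every direction $d=(d_c,0)$.

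For $d=(d_c,d_y)$ with $d_y\neq0$, put

$$\psi_{\xi'}(t)=g(\xi',y+td_y)-c-td_c,$$

and fix a small $t_0>0$. If $\psi_\xi(t_0)=0$, take $\xi'=\xi$ and $t=t_0$. Otherwise choose $(\xi',y)\in S$ so near $(\xi,y)$ that $\psi_{\xi'}(t_0)$ has the sign of $\psi_\xi(t_0)$, and such that $\psi_{\xi'}(0)$ has the opposite sign. Then $\psi_{\xi'}(t)=0$ for some $t\in(0,t_0)$.

In both cases $x'=(\xi',y+td_y)$ satisfies $G(x')=z+td$ and lies within $O(t)$ of $(\xi',y)\in S$. By (3.2), letting $t_0\to0$ gives (3.1). □

**Theorem 3.5.** *If $q\geq3$, $k\geq1$ and $n\geq2k+m-1$, there is a $C^k$ map $F$ for which every point of $A$ is supported and $\mathcal H^m(\mathcal E(F))>0$.*

**Proof.** Unused variables can be added, so assume $n=(2k+2)+p+(q-3)$. Choose $\mu_1\in K_1'\setminus\{0\}$ and a linear isomorphism $L:\mathbb R^p\to\ker\mu_1$. Let $h$ be the map of proposition 2.4, with image $H$, and put

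$$F(x,v,w)=\big(Lv,(h(x),w)\big),\qquad(x,v,w)\in[0,1]^{2k+2}\times[0,1]^p\times[0,1]^{q-3}.$$

The functional $(\mu_1,0)$ supports every point of $A$.

The boundary of a convex set is null. So $H$ contains a set $H_0$ of positive volume whose points are linearly accessible and interior to $\operatorname{conv}H$. For $y\in H_0$, the cone $\operatorname{cone}(H-y)$ omits a direction, although its convex hull is $\mathbb R^3$. Hence it is not convex.

This cone is a linear image of $C(a)$ for every $a=(Lv,(y,w))$. Therefore $\mathcal E(F)$ contains $L([0,1]^p)\times H_0\times[0,1]^{q-3}$, which has positive $\mathcal H^m$ measure. □

The three theorems together give the classification.

**Corollary 3.6.** *Let $n,k\geq1$ and $m=p+q\geq2$, and let $K_1\subset\mathbb R^{1+p}$ be a pointed convex cone with nonempty core. The following statements are equivalent:*

*(i) For every $C^k$ map $F:[0,1]^n\to\mathbb R^{1+p}\times\mathbb R^q$, the set $A-a$ is $(K_1,\{0\})$ PGSCL at $\mathcal H^m$-almost every supported point $a$.*

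*(ii) $q\leq2$ or $n\leq2k+m-2$.*

The last example limits how far the Hölder condition in theorem 3.3 can be relaxed.

**Example 3.7.** *Let $n=q=2$, $p=0$, $K_1=\mathbb R_+$ and $0<\gamma<1/2$. Let $\omega$ be an increasing concave modulus of continuity that equals $\exp(-(\log 1/r)^\gamma)$ for small $r>0$. There is $f$ with modulus $\omega$ such that $F(x)=(f(x),x)$ satisfies $\mathcal H^2(\mathcal E(F))>0$.*

**Proof.** Take $E$ from proposition 2.3 with $2<\beta<1/\gamma$, and put $f=\omega(\operatorname{dist}(\cdot,E))$. Each $a=(0,b)$ with $b\in E$ is supported.

Since $\beta\gamma<1$, there is $c>0$ with $\omega(w_{j+1})\geq48c\ell_j$ for all $j$. Thus $f(b+t(1,s(b)))\geq ct$ whenever $t>0$ and the argument lies in $X$. So $(c/2,(1,s(b)))\notin C(a)$.

However, almost every $b\in E$ is interior to $\operatorname{conv}E$, and then $\operatorname{conv}C(a)\supset(0,\infty)\times\mathbb R^2$. Hence $C(a)$ is not convex. □

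**Remark.** Theorem 3.3 covers the modulus with $\gamma=1$ and all its positive powers. We do not know what happens for two equality constraints when $1/2\leq\gamma<1$.

## References

[1] O. Nikodym: Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles, Fundamenta Mathematicae 10 (1927) 116–168.

[2] H. Whitney: A function not constant on a connected set of critical points, Duke Mathematical Journal 1 (1935) 514–517.

[3] H. Federer: Geometric Measure Theory, Springer-Verlag, New York (1969).

[4] R. Kaufman: A singular map of a cube onto a square, Journal of Differential Geometry 14 (1979) 593–594.

[5] M. Christ, J. Duoandikoetxea, J. L. Rubio de Francia: Maximal operators related to the Radon transform and the Calderón–Zygmund method of rotations, Duke Mathematical Journal 53 (1986) 189–209.

[6] U. Keich: On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$, Bulletin of the London Mathematical Society 31 (1999) 213–221.

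[7] M. Adán, V. Novo: Partial and generalized subconvexity in vector optimization problems, Journal of Convex Analysis 8 (2001) 583–594.

[8] X. M. Yang, D. Li, S. Y. Wang: Near-subconvexlikeness in vector optimization with set-valued functions, Journal of Optimization Theory and Applications 110 (2001) 413–427.

[9] M. Adán, V. Novo: Weak efficiency in vector optimization using a closure of algebraic type under cone-convexlikeness, European Journal of Operational Research 149 (2003) 641–653.

[10] F. Flores-Bazán, N. Hadjisavvas, C. Vera: An optimal alternative theorem and applications to mathematical programming, Journal of Global Optimization 37 (2007) 229–243.

[11] M. Lacey, X. Li: On a conjecture of E. M. Stein on the Hilbert transform on vector fields, Memoirs of the American Mathematical Society 205 (2010), no. 965.

[12] C. Demeter: Singular integrals along $N$ directions in $\mathbb R^2$, Proceedings of the American Mathematical Society 138 (2010) 4433–4442.

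[13] F. Flores-Bazán, F. Flores-Bazán, C. Vera: A complete characterization of strong duality in nonconvex optimization with a single constraint, Journal of Global Optimization 53 (2012) 185–201.

[14] D. Dąbrowski, M. Goering, T. Orponen: On the dimension of $s$-Nikodým sets, arXiv:2407.00306 (2024).

[15] A. Chang, M. Chen, S. Guo, M. Shen, T. Yang, J. Zahl: On planar Nikodym-type sets, arXiv:2609.39217 (2026).
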